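# Least overgrounded logic programs and the cost of maintaining them

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-shot answer set programming can avoid repeated instantiation by maintaining an *overgrounded program with tailoring* (OPT), a ground program that only grows while the input facts change. We ask how small an OPT can be, and whether generating more rules than necessary ever saves time. Every input stream has a least OPT, and it can be built online. We call an algorithm linear if its total time is proportional to the number of shots and input changes plus the size of this least OPT.

We identify a syntactic class of *nested* rules. For programs of nested rules in which no negated predicate depends on definite recursion, we generate exactly the rules of the least OPT in expected linear time. For a single rule without repeated predicates, whose derived atoms are supplied by projection rules, we prove a trichotomy. If the rule is nested, linear time requires no superfluous rules. If it is guarded but not nested, linear time is possible only with superfluous rules. Otherwise no OPT can be maintained in linear time. The lower bounds are nearly logarithmic factors. They concern always-correct online algorithms that receive each shot as a list of changes, and they need no complexity conjecture.

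## 1 Introduction

Stream reasoners and artificial players evaluate a fixed logic program $P$ over a long sequence of inputs $F_1,F_2,\dots$, called *shots*. Instantiating $P$ afresh at every shot repeats much work. Overgrounding (Calimeri et al. 2019) keeps one ground program and enlarges it when unseen facts arrive. Ianni, Pacenza and Zangari (2020) added reversible simplifications, and introduced *tailored embeddings* to describe when a simplified program is adequate for a shot. A growing series of tailored embeddings is an OPT. The technique is now part of DLV2 (Calimeri et al. 2024).

These algorithms instantiate over all facts seen so far, so they combine facts that were never true together. The definition of an OPT does not demand this. It is natural to ask which rules an OPT really needs, and whether the others are waste or the price of fast updates. To our knowledge, this question has not been studied. Our contributions are as follows.

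*(i)* We show that every stream has a least OPT, and that knowing the future would not make it smaller.

*(ii)* We give an algorithm that generates exactly its rules, in constant expected amortized time per shot, input change and generated rule. It applies to programs of *nested* rules. Disjunction, recursion and unstratified negation are allowed, but no negated predicate may depend on definite recursion.

*(iii)* We classify all rules without repeated predicates, each placed in a program that supplies its derived atoms by projection. Linear time without superfluous rules is possible exactly for nested rules. Allowing superfluous rules adds exactly the guarded rules. Both lower bounds are unconditional.

One of our constructions also gives a result about databases. Reporting the new answers of a cyclic self-join-free join under insertions takes superconstant amortized time. The earlier lower bounds that we know for this problem are conditional.

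After an overview and the preliminaries, we construct least OPTs, present the algorithm and state the lower bounds. We then discuss related work and conclude. Proofs are in the appendix.

## 2 Overgrounding without waste: an overview

Consider the following program $P_1$, with input predicates *agent* and *sensor*:

$$seen(Y)\leftarrow sensor(Y).\qquad go(X,Y)\mid skip(X,Y)\leftarrow agent(X),\ seen(Y).$$

Let the shots be $\{agent(1)\},\dots,\{agent(n)\}$, followed by $\{sensor(1)\},\dots,\{sensor(n)\}$. Instantiating over accumulated facts produces $n^2$ instances of the second rule. An OPT needs none of them, since no agent is present once a *seen* atom occurs in a head.

Now let $agent(1)$ return and leave $n$ times. Its first return forces $n$ instances, and later returns force nothing. An algorithm that joins each inserted fact with the available atoms and discards duplicates spends time $n^2$ here. Both obvious strategies are therefore quadratic on a stream with $O(n)$ changes and $2n$ necessary rules.

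A better strategy remembers how much of *seen* has been combined with each agent. An agent is reconsidered only if it is present and *seen* has grown. We extend this idea to rules such as $r_a$ below, where *link* and *owns* are derived and the other body predicates are inputs:

$$\begin{aligned}
r_a:&\quad h(X,Y,Z)\leftarrow on(X),\ link(X,Y),\ owns(Y,Z),\ not\ cut(X,Y).\\
r_b:&\quad h(X,Y)\leftarrow on(X),\ link(X,Y),\ up(Y).\\
r_c:&\quad h(X,Y)\leftarrow on(X),\ up(Y).
\end{aligned}$$

For $r_b$, generating one instance per *link* atom takes linear time. Generating only the instances whose endpoints were present together provably takes longer. For $r_c$, the simplest of the three, no algorithm is linear, whichever superfluous rules it generates.

## 3 Preliminaries

We fix a safe, function-free program $P$, possibly with disjunction and default negation. Hidden constants may depend on $P$. Each predicate is either *input* or *derived*. Input predicates do not occur in heads, and shots are finite sets of ground input atoms.

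An *instance* $g$ is a rule together with a ground substitution, and $B^+(g)$ is its positive body. It is *definite* if it has one head atom and no negative literal.

A *simplified program* $G$ is a set $hom(G)$ of instances, each with a set $B^*(g)\subseteq B^+(g)$ of *removed* atoms. An instance is *fully reduced* if $B^*(g)=B^+(g)$. We write $G\sqsubseteq G'$ if each instance of $G$ occurs in $G'$, with a subset of its atoms that were removed in $G$ still removed. Let $Heads(G)$ be the set of head atoms of $G$. Let $Facts(G,F)$ be the closure of $F$ under the definite instances that are fully reduced in $G$, taken with their original bodies.

**Definition 3.1** [*Tailored embedding, OPT*] (after Ianni et al. 2020). $G\cup F$ is a *tailored embedding* for $P\cup F$ if:

1. $hom(G)$ contains every instance $g$ with $B^+(g)\subseteq F\cup Heads(G)$ and no negated atom in $Facts(G,F)$;
2. every removed atom belongs to $Facts(G,F)$.

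An *OPT* for $F_1,\dots,F_n$ is a series $G_1\sqsubseteq\dots\sqsubseteq G_n$ such that each $G_i\cup F_i$ is a tailored embedding for $P\cup F_i$.

Tailored embeddings preserve answer sets (Ianni et al. 2020, Theorem 4.1). Our formulation makes explicit that facts must be well founded, which the proof of that theorem uses through its Proposition D. Without this requirement, $\{a\leftarrow b,\ b\leftarrow a\}$ could be simplified to two facts.

A hypergraph is *acyclic* if its edges can be arranged in a *join tree*, in which the edges containing any given vertex are connected. We write $\mathcal H+D$ for $\mathcal H$ with the additional edge $D$. The *trace* of $\mathcal H$ on $W$ has the edges $e\cap W$ for $e\in\mathcal H$. Two vertices are *adjacent* if an edge contains both.

**Theorem 3.1** (Beeri et al. 1983). A hypergraph is acyclic if and only if its adjacency graph is chordal and each clique lies in an edge.

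Hence acyclicity depends only on the maximal edges and is inherited by traces. Also, a cyclic hypergraph has a trace on some $W$ whose maximal edges are either a cycle of length at least four, or all subsets of size $|W|-1$, with $|W|\ge3$. For $W$, take a chordless cycle or a minimal clique that lies in no edge.

## 4 Least OPTs

Put $L_0=\emptyset$. Given $L_{i-1}$, let $B^*_{i-1}(g)$ be the removed set of $g$ in it, with the convention $B^*_{i-1}(g)=B^+(g)$ if $g$ is absent. Call a definite instance *eligible* if $B^*_{i-1}(g)=B^+(g)$. Define $L_i$ as follows.

1. $\Phi_i$ is the closure of $F_i$ under the eligible instances.
2. $hom(L_i)$ is the least superset $\mathcal I$ of $hom(L_{i-1})$ that contains every $g$ with $B^+(g)\subseteq F_i\cup Heads(\mathcal I)$ and no negated atom in $\Phi_i$.
3. For $g\in hom(L_i)$, the removed set is $B^*_i(g)=B^*_{i-1}(g)\cap\Phi_i$.

**Theorem 4.1** [*Least OPT*]. $L_1,\dots,L_n$ is an OPT, and $Facts(L_i,F_i)=\Phi_i$. Every OPT $G_1,\dots,G_n$ for the same stream satisfies $L_i\sqsubseteq G_i$ for all $i$.

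**Example 4.1.** For $P_1$, the program $L_{n+1}$ consists of the fact $seen(1)$. At the next shot this is restored to $seen(1)\leftarrow sensor(1)$. The atom $seen(1)$ stops being a fact, but it stays available for instantiation forever. An input atom is available only while it is present.

We use the least OPT as the yardstick for running time. Each shot is presented by its difference from the previous one, with $F_0=\emptyset$. Put

$$N=\sum_{i=1}^n\bigl(1+|F_i\,\triangle\,F_{i-1}|\bigr),\qquad M=N+|hom(L_n)|.$$

**Definition 4.1** [*Overgrounder*]. An *overgrounder* is an online algorithm that maintains an OPT $G_1,G_2,\dots$, announcing its added rules and restored atoms before it reads the next shot. It is *exact* if $hom(G_i)=hom(L_i)$ for all $i$. For a nondecreasing $f$, it has *overhead* $f$ if its expected total time on every stream is at most $Mf(M)$. It is *linear* if $f$ can be constant.

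Overgrounders may use randomness but must always be correct. We work on a RAM with words of $\Theta(\log M)$ bits, where a constant occupies $O(1)$ words. Our algorithms use randomness only for hash tables.

## 5 Exact overgrounding for nested rules

Example 4.1 suggests separating the literals that can turn from permitting an instance to blocking it. A body literal is *volatile* if it is negative or has an input predicate. Let $\mathcal H(r)$ be the hypergraph whose edges are the variable sets of the positive body literals of $r$.

**Definition 5.1** [*Nested rule*]. A rule $r$ is *nested* if:

1. $\mathcal H(r)$ is acyclic, and so is $\mathcal H(r)+D$ for the variable set $D$ of each negative literal;
2. the variable sets of the volatile literals form a chain under inclusion.

A rule is *guarded* if it is ground or some positive body literal contains all its variables.

Draw an arc from the head predicate of each definite rule to each of its body predicates. A predicate *depends on definite recursion* if a cycle is reachable from it. Otherwise it is *shallow*.

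**Example 5.1.** Rule $r_a$ is nested, $r_b$ is guarded but not nested, and $r_c$ is neither. The running example of Ianni et al. (2020),

$$r(X,Y)\leftarrow e(X,Y),\ not\ ab(X).\qquad r(X,Z)\mid s(X,Z)\leftarrow e(X,Y),\ r(Y,Z).$$

has only nested rules and shallow predicates.

**Outline of the algorithm.** Each rule has a data structure that is told about changes to the input, new head atoms, and changes to the facts that the rule negates. Its operation REPORT returns the instances that are currently required and have not been returned before. Shot $i$ is processed in five steps.

1. Pass the input changes to the data structures.
2. Call REPORT on the definite rules, feeding back new heads, until nothing is returned.
3. Compute the changes to the shallow part of $\Phi_i$. Restore the removed atoms that are no longer facts, and pass the changes to the data structures.
4. Call REPORT on all rules, feeding back new heads, until nothing is returned.
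5. Remove from each new instance its shallow positive atoms in $\Phi_i$.

**Theorem 5.1** [*Exact maintenance*]. If all rules of $P$ are nested and all negated predicates are shallow, then $P$ has an exact linear overgrounder. If all predicates are shallow, it maintains $L_1,\dots,L_n$ itself.

The main work is to implement REPORT without revisiting old instances and without computing partial joins that are never used. For guarded rules, ordinary overgrounding is already fast, although it need not be exact.

**Proposition 5.1.** If all rules of $P$ are guarded, then $P$ has an overgrounder with expected total time $O(N)$.

## 6 Limits of overgrounding

To classify a rule $r$, we must say where its derived atoms come from. Let $P_r$ consist of $r$ and, for each derived predicate $p$ in its body, a rule $p(\mathbf X)\leftarrow p'(\mathbf X,S)$ with a new input predicate $p'$.

**Theorem 6.1** [*Trichotomy*]. Let $r$ be a safe rule in which no predicate occurs twice.

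1. If $r$ is nested, then $P_r$ has an exact linear overgrounder.
2. If $r$ is guarded but not nested, then $P_r$ has a linear overgrounder, but every exact one has overhead $\Omega(\log M/(\log\log M)^2)$.
3. If $r$ is neither nested nor guarded, then every overgrounder for $P_r$ has overhead $\Omega(\log M/(\log\log M)^2)$.

The lower bounds hold in the cell-probe model, where only memory accesses and announced rules are charged.

The proof makes the overgrounder evaluate random DNF formulas. One shot loads the terms, a later shot supplies an assignment, and a satisfied term forces an instance. The obstacle is that the overgrounder may have generated that instance in advance. We therefore spread the instances that signal satisfaction over a set too large to generate, while keeping the least OPT small.

This is hardest for $r_c$, where *every* pair of a term and an assignment forces an instance. There we give terms and assignments correlated random names. Unsatisfied pairs then fall into a small set, whereas satisfied pairs are uniform over a much larger one.

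**Corollary 6.1.** Let $Q$ be a cyclic join query without projection or self-joins. Every always-correct online algorithm that reports the new answers to $Q$ after each insertion has overhead $\Omega(\log M/\log\log M)$, where $M$ counts insertions and answers.

## 7 Related work

Ianni et al. (2020) characterize the least tailored embedding for a single input, and Theorem 4.1 extends this to streams. Their algorithm, its predecessor (Calimeri et al. 2019) and its successor (Calimeri et al. 2024) rely on accumulated facts. The last of these also offers forgetting, which gives up monotonic growth.

The closest complexity results concern incremental view maintenance. Berkholz et al. (2017) characterize constant update time under insertions and deletions by the q-hierarchical queries. Under insertions alone, acyclic joins admit constant amortized time (Wang et al. 2023; Abo Khamis et al. 2024). Kara et al. (2024) mix static and dynamic relations, and Chmielewski et al. (2026) treat semiring annotations. The lower bounds in this line of work are relative to static evaluation, or assume conjectures on matrix products or hypercliques. Together with the known upper bound, Corollary 6.1 makes the insert-only dichotomy unconditional for reporting the new answers of self-join-free joins.

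Those works maintain the *current* answers, whereas an OPT collects answers over time. The two classifications are incomparable. The body of $r_c$ is q-hierarchical but hard here, and the positive body of $r_a$ is not q-hierarchical but easy here.

Our algorithm borrows semijoin reduction (Yannakakis 1981), the treatment of free-connex projections (Bagan et al. 2007), and the tree of active prefixes of Berkholz et al. Given the chain condition, the first condition of Definition 5.1 is the signed acyclicity of Brault-Baron (2013). Marking results as outdated and recomputing them on demand is familiar from incremental computation (Hammer et al. 2014).

The lower bound uses the richness method of Miltersen et al. (1998). Its phases resemble the multiphase problem of Pătraşcu (2010), and hashing recently written addresses to save communication follows Pătraşcu and Thorup (2011). The correlated names were suggested by conditional disclosure of secrets (Gertner et al. 2000).

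## 8 Conclusions

The least OPT gives each stream its own benchmark for incremental grounding. Within the scope of Theorem 6.1, superfluous rules are unnecessary for linear time on nested rules, necessary on the remaining guarded rules, and insufficient on all others.

We have not determined the exact overhead of the hard rules, which may be far above our bounds. We also do not classify rules with repeated predicates, or arbitrary programs, where other rules may restrict the derived atoms. Negation over definite recursion and an experimental evaluation are left for future work.

## Appendix A. Proofs

Results from the main text keep their numbers. Auxiliary lemmas carry letters.

### A.1 Least OPTs

**Theorem 4.1.** *The series $L_i$ is the least OPT, and $Facts(L_i,F_i)=\Phi_i$.*

*Proof.* A definite instance that is fully reduced in $L_i$ is eligible, so $Facts(L_i,F_i)\subseteq\Phi_i$. Conversely, by induction along the derivation of $\Phi_i$, each eligible instance with body in $\Phi_i$ belongs to $hom(L_i)$ and is fully reduced there. Thus equality holds. Both conditions of Definition 3.1, and $L_{i-1}\sqsubseteq L_i$, now follow from the construction.

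Let $G_1,\dots,G_n$ be an OPT. By induction and monotonic growth, $L_{i-1}\sqsubseteq G_i$. Every definite instance fully reduced in $G_i$ is therefore eligible, so $Facts(G_i,F_i)\subseteq\Phi_i$. By condition 1, $hom(G_i)$ has the closure property that defines $hom(L_i)$, and hence contains it. By condition 2, the removed set of $g$ in $G_i$ lies in $B^*_{i-1}(g)\cap\Phi_i$. Thus $L_i\sqsubseteq G_i$. ∎

### A.2 Upper bounds

A *listing problem* is given by a fixed hypergraph $\mathcal H$, whose edges cover a set $V$ of variables, and a chain $D_1\subseteq\dots\subseteq D_s\subseteq V$.

- Each edge carries a relation that receives only insertions. Their join is $J$.
- Each $D_j$ carries a *filter*, a set of tuples that receives insertions and deletions. A tuple *passes* filter $j$ if its restriction to $D_j$ is not in this set.
- REPORT returns the tuples of $J$ that pass all filters and have not been returned before.

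A solution is *linear* if its expected total time is proportional to the number of operations plus the number of returned tuples.

**Lemma A.** *If $\mathcal H$ is acyclic and some edge contains all $D_j$, there is a linear solution.*

*Proof.* Root a join tree at that edge. The *key* of a non-root node is the set of variables it shares with its parent. A *bucket* consists of the tuples of a node with a given key value. Each tuple $t$ determines one bucket at each child of its node.

Let $Ext(t)$ be the set of extensions of $t$ in the join of its subtree. Call $t$ *live* if $Ext(t)\ne\emptyset$. This holds exactly when each of its child buckets contains a live tuple. A new tuple waits on those buckets that have none. Each bucket acquires its first live tuple only once, so liveness is maintained in linear time.

Each tuple $t$ has a set $Em(t)\subseteq Ext(t)$ of *emitted* extensions, initially empty. It is *stale* if $Em(t)\ne Ext(t)$. Each bucket stores its stale tuples, a set of *subscribers*, and an append-only list of the extensions emitted by its tuples. To *refresh* a stale tuple $t$:

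1. Refresh all stale tuples in its child buckets. Now $Ext(t)$ is the product of $\{t\}$ with the lists of these buckets.
2. Emit $Ext(t)\setminus Em(t)$ and record the lengths of the lists.
3. Subscribe $t$ to its child buckets.

At the first refresh, step 2 emits the whole product. Later, $Em(t)$ is the product of $\{t\}$ with the recorded prefixes. Splitting the difference according to the first coordinate outside its prefix enumerates it in constant time per tuple.

*Detecting stale tuples.* Mark a tuple when it becomes live. Whenever a tuple is marked, cancel all subscriptions to its bucket and recursively mark the subscribers not already marked. A refresh clears the mark.

By induction from the leaves, the marked tuples are exactly the stale ones. A tuple that was never refreshed is stale exactly when it is live. Just after a refresh of $t$, its child buckets have nonempty lists and no stale tuples, and $t$ subscribes to them all. So $Ext(t)$ next grows exactly when a tuple in one of these buckets becomes stale, which is when $t$ is marked.

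*Filters.* Store the root tuples as leaves of a trie whose inner nodes at level $j$ are their restrictions to $D_j$. A leaf is *ready* if it is stale. An inner node is ready if it is not in its filter and has a ready child. Each node keeps a doubly linked list of its ready children. A change to a mark or a filter affects one path, of constant length.

REPORT repeatedly descends through ready nodes, refreshes the leaf it reaches, and returns what that leaf emits. Filters depend only on root tuples, so this returns exactly the required tuples.

*Cost.* Each refresh emits at least one tuple and creates $O(1)$ subscriptions. Marking is charged to becoming live or to cancelled subscriptions. It remains to count emissions. A tuple emitted at a non-root node is emitted during the refresh of a parent tuple, which then emits an extension of it. So every emitted tuple is a restriction of a returned tuple. No node emits a tuple twice, so each node emits at most as many tuples as are returned. ∎

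**Lemma B.** *If $\mathcal H$ and all $\mathcal H+D_j$ are acyclic, there is a linear solution.*

*Proof.* Put $D_0=\emptyset$ and $D_{s+1}=V$. Then $\mathcal H+D_j$ is acyclic for $0\le j\le s+1$.

Root a join tree of $\mathcal H+D_{j+1}$ at the added edge. Subtrees below different children share only variables of $D_{j+1}$, and each subtree meets $D_{j+1}$ in its key. Hence $\pi_{D_{j+1}}J$ is the join, over the children, of the sets of key values whose buckets contain a live tuple. These sets only grow, and they are maintained in linear time as in Lemma A.

We use stages $j=0,\dots,s$. Let $C_0$ contain only the empty tuple. Stage $j$ is the listing problem on the key sets just described and a relation $C_j$ over $D_j$, with filters $1,\dots,j$. Its returned tuples are inserted into $C_{j+1}$. Its hypergraph has the same maximal edges as the trace of $\mathcal H+D_j$ on $D_{j+1}$, so it is acyclic. The edge $D_j$ contains the variables of all its filters. Thus Lemma A applies.

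REPORT runs the stages in order. By induction, the tuples of stage $j$ that pass its filters are exactly the tuples of $\pi_{D_{j+1}}J$ that pass filters $1,\dots,j$: their restrictions to $D_j$ have already entered $C_j$. So stage $s$ returns the right tuples.

Consider a tuple when it enters $C_j$, for $1\le j\le s$. Either it is in filter $j$, or the next stage puts an extension of it into $C_{j+1}$. Therefore

$$|C_j|\le|C_{j+1}|+\#\{\text{insertions into filter }j\}.$$

Since $C_{s+1}$ is the final output, every stage has linear cost. ∎

**Theorem 5.1.** *A program with nested rules and shallow negated predicates has an exact linear overgrounder, which maintains $L_i$ itself if all predicates are shallow.*

*Proof.* Give each rule a listing problem as follows.

- A positive derived literal has a relation holding its matches among the heads generated so far.
- A positive input literal has a relation holding its matches in all shots so far, and a filter holding those that are now absent.
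- A negative literal has a filter holding its matches in $\Phi_i$.

An empty positive body is represented by the relation containing the empty tuple. Since the rule is nested, Lemma B applies. A tuple is in the join and passes all filters exactly when its instance has its positive body among $F_i$ and the generated heads, and has no negated atom in $\Phi_i$.

Step 2 of the algorithm uses no negative literal and returns only members of $hom(L_i)$. By induction along the derivation of $\Phi_i$, every eligible instance with body in $\Phi_i$ has been generated by the end of that step.

For step 3, each shallow atom keeps a list of the instances from which it is removed. Each shallow derived atom also counts the fully reduced definite instances with that head, and is a fact exactly when this count is positive. Definite rules for shallow predicates have shallow bodies and no recursion. So we can process the shallow predicates in dependency order, inputs first.

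For a derived predicate, we first increment the counts for its new definite instances with body in $\Phi_i$, and then inspect the atoms whose counts changed during the shot. When an input or derived atom ceases to be a fact, we restore it in every instance on its list and empty the list. Each counted instance that thereby ceases to be fully reduced decrements the count of its head, whose predicate comes later. This computes the shallow part of $\Phi_i$.

All negated predicates are shallow, so step 4 has the correct filters and computes $hom(L_i)$. After step 5, the maintained program is $L_i$ with all non-shallow atoms restored. It has the same shallow facts as $L_i$, and hence satisfies Definition 3.1. These programs increase under $\sqsubseteq$, because the $L_i$ do.

Over the whole stream, each instance changes a count at most twice, and each removed occurrence of an atom is restored at most once. This bounds the bookkeeping and the filter changes by $O(M)$. In steps 2 and 4, every round of calls except the last returns an instance. So there are $O(M)$ listing operations, and Lemma B gives total expected time $O(M)$. ∎

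**Proposition 5.1.** *A guarded program has an overgrounder with expected time $O(N)$.*

*Proof.* Instantiate over the accumulated facts, without simplification. This gives an OPT. By guardedness and induction, the constants of each generated atom come from $P$ and at most one input atom. So there are $O(N)$ atoms. When an atom first matches the guard of a rule, it determines one candidate instance. That instance waits, with a counter, for its other positive atoms. ∎

### A.3 Lower bounds

Logarithms are binary. Let $d$ be a large power of two, and put

$$k=16\log d,\qquad m=d^8,\qquad K=\lfloor d/(20000\log d)\rfloor.$$

A *point* is a string $y\in\{0,1\}^d$. A *term* $x$ is a $k$-set $I\subseteq[d]$ together with bits $(x_i)_{i\in I}$. The point $y$ *satisfies* $x$ if they agree on $I$. Let $\mathcal X$ be the set of terms, $Z=|\mathcal X|2^d$ the number of pairs $(x,y)$, and $Sat$ the set of satisfying pairs. Then

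$$|Sat|=Z/d^{16}=\tbinom dk2^d.$$

A *test stream* is a random stream consisting of a fixed initial shot and $T$ blocks. A block draws a *seed* $\xi$ and a sequence $A$ of $m$ terms, and makes an opening shot. Then, $m$ times, it draws a point and makes a *query shot* and a clearing shot. A closing shot ends the block. All terms and points are uniform, mutually independent, and independent of the seeds. Each shot is determined by what has been drawn so far.

For each seed there are instances $g(\xi,x,y)$, distinct for distinct $(x,y)\in Sat$. We require three properties.

- **(S1)** If a queried point $y$ satisfies $x\in A$, every OPT contains $g(\xi,x,y)$ after that query shot.
- **(S2)** The changes made by a query shot do not depend on $A$.
- **(S3)** $N=O(Tm)$, $\mathbb E M=O(Tm)$, $\log T=O(d\log d)$, and constants have $O(\log N)$ bits.

In particular, words have at most $d^2$ bits. Time now counts only memory accesses and announced rules. All state that survives a shot resides in memory.

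Let $(x,y)$ be an independent uniform element of $Sat$. An overgrounder is *unprepared* if, for every block, $g(\xi,x,y)$ has been announced before the block with probability at most $1/100$.

**Lemma C.** *For large $d$, an unprepared overgrounder has expected time greater than $KTm$ on a test stream.*

*Proof.* Suppose its expected time is at most $KTm$. Choose a block, and a query within it, uniformly. Let $y$ be the queried point and $G^0$ the set of instances announced before the block. Consider five events.

1. The part of the block before the query takes time at most $100Km$.
2. The query shot takes time at most $100K$.
3. At least half of the terms $x$ satisfied by $y$ have $g(\xi,x,y)\notin G^0$.
4. No instance $g(\xi,\cdot,y)$ was announced in this block before the query.
5. The point $y$ satisfies no term of $A$.

By Markov's inequality, events 1, 2 and 3 fail with probabilities at most $1/100$, $1/100$ and $2/100$. For event 3 we use that a uniform point, together with a uniform term that it satisfies, is uniform in $Sat$. The point $y$ is independent of the preceding execution, so given event 1, event 4 fails with probability at most $100Km/2^d$. Event 5 fails with probability at most $m2^{-k}=d^{-8}$.

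Thus all five hold with probability at least $1/2$. Fix the block and query indices, the coins, the earlier blocks, the seed and the earlier points so that this remains true over the independent uniform pair $(y,A)$. This also fixes $G^0$ and the memory at the start of the block.

*A protocol.* Alice holds $y$ and Bob holds $A$. Bob simulates the block up to the query, and rejects if event 1 fails. Otherwise he builds a dictionary with three kinds of entries:

- the addresses written during the block, with their current contents;
- the points $y'$ for which some $g(\xi,\cdot,y')$ was announced during the block;
- the terms of $A$.

There are at most $d^{10}$ entries, each of $O(d^2)$ bits. A universal hash family contains a function into $[d^{20}]$ that is injective on their keys and has a description of $O(d^2)$ bits. Bob sends such a function. Alice can then look up any key by sending $20\log d$ bits. Bob replies with the full entry having that hash value, if there is one.

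Alice checks event 3 herself and event 4 by one lookup, rejecting if either fails. By (S2), she can simulate the query shot. She keeps her own writes, looks up each other address that is read, and uses the fixed memory when the address is absent. She rejects if event 2 fails. For each announced $g(\xi,x,y)$ she looks up $x$, and rejects if $x\in A$. Otherwise she accepts, and tells Bob.

Pad the protocol to a fixed number of messages of fixed lengths. Alice sends $\alpha\le20(100K+1)\log d+1$ bits, so $\alpha+2\le d/8$. Bob sends $\beta=O(d^3)$ bits. The protocol accepts whenever all five events hold. By (S1), acceptance implies

$$\text{no }x\in A\text{ has both }(x,y)\in Sat\text{ and }g(\xi,x,y)\notin G^0.\tag{1}$$

Indeed, such an instance was announced neither before the block nor earlier in it. It would therefore be announced at the query, and Alice would reject.

*A large rectangle.* At least a quarter of the sequences $A$ are accepted with at least a quarter of the points. For fixed $A$, Alice's bits determine the transcript. So each such $A$ has an accepting transcript shared by at least $2^{d-\alpha-2}$ points. There are at most $2^{\alpha+\beta}$ transcripts, and the inputs producing a given one form a rectangle. Hence there is an accepting rectangle $\mathcal Y\times\mathcal A$ with

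$$|\mathcal Y|\ge2^{7d/8},\qquad \Pr[A\in\mathcal A]\ge2^{-\alpha-\beta-2}.$$

Let $\Gamma$ consist of the terms $x$ for which some $y\in\mathcal Y$ satisfies $x$ and has $g(\xi,x,y)\notin G^0$. Put $\mu=|\Gamma|/|\mathcal X|$. By (1), each $A\in\mathcal A$ avoids $\Gamma$. Thus $(1-\mu)^m\ge2^{-\alpha-\beta-2}$, and

$$\mu m=O(d^3).\tag{2}$$

*Entropy.* Choose $y\in\mathcal Y$ and a $k$-set $I$ independently and uniformly, and put $x=(I,y_I)$. Shearer's inequality (Chung et al. 1986) says that the average of the entropies $\mathbb H(y_I)$ over $k$-sets is at least $(k/d)\,\mathbb H(y)$. Therefore

$$\mathbb H(x)\ge\log|\mathcal X|-k/8.$$

Event 3 holds throughout $\mathcal Y$, so $x\in\Gamma$ with probability at least $1/2$. Conditioning on whether $x\in\Gamma$ gives

$$\mathbb H(x)\le1+\log|\mathcal X|-\tfrac12\log(1/\mu).$$

Hence $\mu\ge2^{-2-k/4}=1/(4d^4)$. So $\mu m\ge d^4/4$, contradicting (2). ∎

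Call a test stream *spread* if, conditionally on the earlier blocks, $g(\xi,x,y)$ takes each value with probability at most $1/(d^2Tm)$. Here again $(x,y)$ is uniform in $Sat$.

**Lemma D.** *For large $d$, every overgrounder has expected time greater than $KTm$ on a spread test stream.*

*Proof.* Otherwise it announces at most $KTm$ instances in expectation. Then $g(\xi,x,y)$ is announced before its block with probability at most $K/d^2\le1/100$. This contradicts Lemma C. ∎

**Theorem 6.1.** *For a safe rule $r$ without repeated predicates, $P_r$ obeys the stated trichotomy.*

*Proof.* The projection rules are nested and guarded, and $P_r$ is not recursive. So the upper bounds follow from Theorem 5.1 and Proposition 5.1. For the lower bounds we construct test streams.

To *switch on* an input atom, insert it. To switch on a derived atom $p(\mathbf c)$ at shot $i$, insert $p'(\mathbf c,i)$. To *switch off* an atom, delete what was inserted. Switching on an atom that is already on does nothing. Atoms of positive derived literals will never be switched off. Since no predicate repeats, we control each literal separately.

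A derived atom that is on is a head in every OPT. It is also a fact of the least OPT, since its projection instance was new when it was switched on and has remained fully reduced. An atom that is off is a fact in no OPT. Call an instance of $r$ *enabled* if its positive atoms are on and its negated atoms are off. It follows that an enabled instance belongs to every OPT, and that an instance of $r$ enters the least OPT only when it is enabled. The projection rules contribute at most $N$ instances to the least OPT.

In each case below we define a substitution $\nu(\xi,x,y)$ for all terms $x$ and points $y$, and let $g(\xi,x,y)$ be the resulting instance of $r$. Variables that are not mentioned get the constant $0$. A *hit* is a term of $A$ together with a query of the same block that satisfies it. The expected number of hits is at most

$$Tm^2\,2^{-k}=Tm/d^8.$$

**Case I: condition 1 of Definition 5.1 fails.**

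Take $\mathcal H(r)$ if it is cyclic. Otherwise take a cyclic $\mathcal H(r)+D$, where $D$ is the variable set of a negative literal $\lambda$. Choose $W$ as after Theorem 3.1. In the first situation, let $e$ be any maximal edge of the trace on $W$. In the second, let $e=D\cap W$. This is a maximal edge, because the trace of $\mathcal H(r)$ alone is acyclic. In both situations, all other maximal edges come from positive literals.

Choose distinct $X,Y\in e$, and let $\nu$ send them to $x$ and $y$. If the trace is a cycle of length at least four, put $\ell=1$ and give all other variables of $W$ the value $\xi\in[Z]$. Otherwise put $\ell=|W|-2$ and give them the components of $\xi\in[Z]^\ell$. Let $T=Z^\ell/2$, and draw the seeds uniformly without replacement. Atoms are switched on as follows, and are never switched off.

- *Initial shot.* For positive literals containing $X$ and $Y$, the atoms for all seeds and all $(x,y)\in Sat$. For $\lambda$, if it is used, the atoms for all seeds and all $(x,y)\notin Sat$.
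- *Opening shot.* For positive literals without $Y$, the atoms for the current seed and all $x\in A$.
- *Query shot.* For positive literals with $Y$ but without $X$, the atom for the current seed and point.

Properties (S1) and (S2) are immediate. A literal treated in the initial shot misses some component of the seed, so it receives at most $Z\cdot Z^{\ell-1}=2T$ atoms. Thus $N=O(Tm)$.

Consider an enabled instance. The maximal edges other than $e$ force its seed variables to describe a single block, its $X$-value to be a term of that block, and its $Y$-value to be a point queried there. The edge $e$ forces this pair into $Sat$. So enabled instances come from hits, and (S3) holds.

At least $T$ seeds are unused at the start of each block. So $g(\xi,x,y)$ takes each value with probability at most $1/(T|Sat|)\le1/(d^2Tm)$, and the stream is spread.

**Common setting for the remaining cases.**

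Now condition 1 holds and condition 2 fails. There are volatile literals $\lambda_1,\lambda_2$, a variable $X$ in $\lambda_1$ but not in $\lambda_2$, and a variable $Y$ in $\lambda_2$ but not in $\lambda_1$. To *admit* an atom of $\lambda_1$ or $\lambda_2$, switch it on if the literal is positive and off if it is negative. To *block* it, do the opposite.

Each variable has as its domain the set of values that $\nu$ can give it. The initial shot blocks all atoms of $\lambda_1$ and $\lambda_2$ over these domains. It also switches on the atoms specified below for the other positive literals, which stay on. The atoms of other negative literals stay off.

An opening shot admits the $\lambda_1$-atoms for the current seed and $x\in A$. A query shot admits the $\lambda_2$-atom for the current seed and point. The clearing shot blocks the latter again, and the closing shot blocks the former. This gives (S2). In both cases, the initial atoms will include those needed for (S1).

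By safety, the values in an enabled instance lie in the domains. Its $X$-value therefore represents a term of the current block, and its $Y$-value represents the current query.

**Case II: no positive literal contains both $X$ and $Y$.**

Put $q=d^{20}$. Each block draws a fresh seed consisting of independent uniform numbers $\sigma_{i,c}\in[q]$, for $i\in[d]$ and $c\in\{0,1\}$. Let

$$\nu(X)=\bigl(x,(\sigma_{i,x_i})_{i\in I}\bigr),\qquad \nu(Y)=\bigl(y,(\sigma_{i,1-y_i})_{i\in[d]}\bigr),\qquad Tm=Zq^{k+d}/d^{19}.$$

Initially, switch on all atoms over the domains for the positive literals other than $\lambda_1,\lambda_2$. The domains of $X$ and $Y$ have sizes $|\mathcal X|q^k$ and $2^dq^d$. Each is at least $d^{19}$, and their product is $d^{19}Tm$, so each is at most $Tm$. No literal treated in the initial shot contains both variables. Thus $N=O(Tm)$.

If $y$ does not satisfy $x$, then $x_i=1-y_i$ for some $i\in I$, and the two values carry the same number at position $i$. The number of pairs of values that agree at some position of $I$ is at most

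$$Z\,k\,q^{k+d-1}\le Tm.$$

All other enabled instances come from hits. This proves (S3).

If $y$ satisfies $x$, the two values use $k+d$ distinct entries of the seed. Hence $g(\xi,x,y)$ is uniform over $|Sat|\,q^{k+d}=d^3Tm$ instances, and the stream is spread.

**Case III: some positive literal contains both $X$ and $Y$.**

That literal is neither $\lambda_1$ nor $\lambda_2$. Let $\nu$ send $X$ and $Y$ to $x$ and $y$.

If $r$ is guarded, put $\kappa=1$ and use a trivial seed. Otherwise put $\kappa=d^2$. Since $\mathcal H(r)$ is acyclic and $r$ is not guarded, Theorem 3.1 gives two variables $U,U'$ that share no positive literal. Each block draws a fresh uniform seed $(u,u')\in[\kappa]^2$. We append $u$ to the value of $U$ and $u'$ to the value of $U'$. One of these variables may be $X$ or $Y$.

Let $Tm=\kappa|Sat|$. For the positive literals other than $\lambda_1,\lambda_2$, initially switch on the atoms for all seeds and all $(x,y)\in Sat$. Each such literal sees at most one of $u,u'$, so it receives at most $Tm$ atoms. Initial blocking costs at most $\kappa^2(|\mathcal X|+2^d)=O(|Sat|)$. Thus $N=O(Tm)$.

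The literal containing $X$ and $Y$ ensures that enabled instances come from hits, with at most $\kappa^2$ instances per hit. Their expected number is at most $\kappa^2Tm/d^8\le Tm$. This proves (S3).

If $r$ is not guarded, $g(\xi,x,y)$ is uniform over $\kappa^2|Sat|=d^2Tm$ instances, so the stream is spread. If $r$ is guarded, an exact overgrounder announces at most $|Sat|/d^8$ instances of $r$ in expectation. It is therefore unprepared.

**Conclusion.**

A rule that is neither nested nor guarded has a spread test stream, so Lemma D applies to every overgrounder. A guarded rule satisfies condition 1 of Definition 5.1, and its guard contains any two of its variables. If it is not nested, it thus falls under Case III, and Lemma C applies to every exact overgrounder.

Let such an overgrounder have overhead $f$. Since $M$ is polynomial in $N$, property (S3) gives $M\le2^{Cd\log d}$ on every outcome, for some constant $C$. Therefore

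$$KTm<\mathbb E[Mf(M)]\le O(Tm)\cdot f\bigl(2^{Cd\log d}\bigr).$$

So $f(2^{Cd\log d})=\Omega(d/\log d)$. For large $M$, take the largest power of two $d$ with $Cd\log d\le\log M$. Then $d=\Theta(\log M/\log\log M)$, and monotonicity gives $f(M)=\Omega(\log M/(\log\log M)^2)$. ∎

**Corollary 6.1.** *Reporting the new answers of a cyclic self-join-free join under insertions has overhead $\Omega(\log M/\log\log M)$.*

*Proof.* Let $r$ have body $Q$, with all body predicates inputs and a fresh head predicate. The test stream of Case I uses only insertions. On it, an algorithm that reports new answers acts as an overgrounder, and Lemma D uses only its behaviour on that stream. In Case I we have $M\le2^{O(d)}$, so the preceding calculation gives the stated bound. ∎
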